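# Learning Low-Rank Polynomials Without Non-Degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that learns every degree-$q$ polynomial of $r$ unknown linear forms in $d$ Gaussian variables from $O_{r,q}(d)$ samples. The sample size depends neither on the accuracy nor on the conditioning of the polynomial. The running time is nearly linear in the size of the sample. To our knowledge, earlier algorithms with a near-linear number of samples either assume that the polynomial is non-degenerate or have constants that depend on it. Our algorithm tolerates a constant fraction of arbitrary labels, and it is a proper agnostic learner with a constant approximation factor.

For fixed degree our sample size is $2^{O(r\log r)}d$. We also prove that low-degree algorithms need either $2^{r^{\Omega(1)}}d$ or $d^{\Omega(q)}$ samples.

## 1 Introduction

A polynomial $P$ on $\mathbb R^d$ has *rank* at most $r$ if it depends only on the projection of its input onto an $r$-dimensional subspace. Learning such a polynomial from samples $(x,P(x))$ with $x\sim N(0,I_d)$ generalizes phase retrieval, and it is a standard model of feature learning [CM20, BH25]. At degree $q$ there are $O(rd+r^q)$ parameters, whereas polynomial regression uses about $d^q$ samples.

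Chen and Meka [CM20] showed that a near-linear number of samples can suffice. Their algorithm reaches accuracy $\varepsilon$ from roughly
$$N=C(r,q,\alpha)\cdot d\,(\log d)^q\log^2(1/\varepsilon)$$
noiseless samples, in time $O_{r,q}(Nd^2)$. The parameter $\alpha$ is an inverse condition number. A polynomial is *$\alpha$-non-degenerate* if the $r$-th eigenvalue of
$$\Gamma_P=\mathbb E\,[\nabla P\,\nabla P^{T}]$$
is at least $\alpha$ times the first. The later algorithm of Diakonikolas, Iakovidis, Kane and Ren [DIKR25] is analyzed for polynomials under the same assumption. The general theory of Damian, Lee and Bruna [DLB25] treats the link function as fixed, so its constants depend on $P$.

Non-degeneracy says that all relevant directions are about equally important. It fails whenever the target has dominant features and weaker corrections. Discarding the weak directions does not repair this: at accuracy $\varepsilon$ one must keep all eigenvalues above roughly $\varepsilon^2\|P\|^2$, so $\alpha$ then depends on $\varepsilon$. Yet the assumption plays no role in identifiability, since $O_q(rd+r^q)$ samples determine every such $P$. This leaves the following question.

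> **Main Problem:** Can every low-rank polynomial be learned efficiently, to any accuracy, from a number of samples that is linear in $d$ and otherwise depends only on $r$ and $q$?

We show that the answer is yes. We also show that, for low-degree algorithms, such a bound must be exponential in a power of $r$.

### 1.1 Our Results

We start with exact labels. Write $\|\cdot\|$ for the Gaussian $L^2$ norm, and let
$$K=(2r)^{O(q^3r)}.$$
From $N=O(Kd)$ samples, our algorithm outputs a polynomial $\widehat P$ of rank at most $r$ and degree at most $q$ with $\|\widehat P-P\|\le\varepsilon\|P\|$. It runs in time $\widetilde O(KNd\log(1/\varepsilon))$. One sample serves for all $P$ and all $\varepsilon$.

Compared with [CM20], this removes $\alpha$, $\varepsilon$ and all logarithmic factors from the sample size. The dependence on $d$ is optimal, since even linear functions need $\Omega(d)$ samples.

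**Noisy labels.** Suppose that all but a $1/K$ fraction of the labels are within $\nu$ of $P(x_i)$. The errors may be chosen by an adversary who sees the whole sample. The same algorithm, without knowing $\nu$, achieves
$$\|\widehat P-P\|\le\varepsilon\|P\|+K\nu .$$
In particular, for any distribution of labels, its squared loss is within a factor $O_{r,q}(1)$ of the best rank-$r$ polynomial, up to an arbitrarily small additive term. Theorem 1 is the formal statement.

**Dependence on the rank.** One might hope for $r^{O(q)}d$ samples. Theorem 2 rules this out in the low-degree model. For each $\ell\ge1$ we construct polynomials of degree $6\ell+4$ that degree-$D$ tests cannot detect with fewer than about
$$\min\Big\{2^{r^c}d,\ \frac{d^{\ell+1}}{r^{4\ell+4}D^{\ell}}\Big\}$$
samples, where $c=c(\ell)>0$. When $r$ is a large enough power of $\log d$ and $D=d^{o(1)}$, this is $d^{\ell+1-o(1)}$, although $d\cdot\mathrm{polylog}(d)$ samples determine the polynomial.

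## 2 Preliminaries

We first describe the arguments informally, then discuss earlier work and fix notation.

### 2.1 Technical Overview

**Filtered PCA.** A polynomial can be very large only if the relevant part of its input is long. The samples with large labels therefore have excess variance inside the relevant subspace, and an eigenvector computation finds a relevant direction [CM20]. With $O(d)$ samples this direction has a small constant error.

**Why finding the directions one by one is not enough.** Take $P(x)=x_1^2+\eta\,h_4(x_2)$, where $h_4$ is a Hermite polynomial and $\eta$ is tiny. A constant error in the first direction leaves a residual far larger than $\eta$, which hides the second direction. So the strong directions must be refined before the weak ones can be found. Adding new directions at every scale does not work either, because the cost of filtering is exponential in the number of directions held.

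**Refinement at constant accuracy.** If the current estimate $P_t$ has rank $r$, then $P-P_t$ has rank at most $2r$. We rescale this residual, learn it to *constant* relative accuracy, add the result to $P_t$, and truncate back to rank $r$. Truncation costs a factor $1+\sqrt q$ and needs no eigenvalue gap. The error halves in each round, and all directions are re-estimated each time.

The residual can be arbitrarily degenerate even when $P$ is not. The constant-accuracy learner must therefore work uniformly over all low-rank polynomials. The key is Lemma 6: if a polynomial is far from every function of a subspace $V$, then one of boundedly many filters reveals a direction outside $V$, with a signal that depends only on $r$ and $q$.

**Reusing the sample.** Every statistic we use is needed only to constant accuracy, and is controlled by a set system of VC dimension $O_{r,q}(d)$. One sample of size $O_{r,q}(d)$ therefore serves all rounds.

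**Hiding a polynomial.** For the lower bound we need a label that is almost uncorrelated with all low-degree functions of the input. Normalized sums of high-degree Hermite polynomials achieve this up to a polynomially small error. We cancel that error with a correction of bounded degree, found by Brouwer's theorem. The correction can control $n$ moments at once because we start from a quadratic form with $n$ distinct eigenvalues. Placing the eigenvalues at Chebyshev nodes keeps the number of variables polynomial in $n$.

### 2.2 Further Discussion of Related Work

The closest work is [CM20]. Our coarse learner uses its filtered PCA, together with the idea of conditioning on cells of the subspace found so far [DIKZ25, DIKR25]. The latter papers cover broad classes of multi-index models and tolerate noise, at a cost at least polynomial in $1/\varepsilon$.

Damian, Lee and Bruna [DLB25] characterize the exponent of $d$ for each fixed link function, and for polynomial links the dependence is linear. Theorem 1 makes the constant uniform over all links of given rank and degree. Theorem 2 shows that it cannot be polynomial in $r$ for low-degree algorithms.

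In matrix recovery, condition numbers have been removed by working on the residual in stages and re-estimating the earlier directions at each stage [JNS13, HW14]. Alternating a residual update with rank truncation is the pattern of singular value projection [JMD10]. Those methods rely on measurements that are linear in a low-rank matrix. Our truncation uses the Poincaré inequality as in the method of active subspaces [CDW14].

Lower bounds by moment matching go back to [DKS17], and [KWB19] surveys the low-degree model. The calculation in Section 7.3 follows that of [DLB25]. The construction in Sections 7.1 and 7.2 is, as far as we know, new.

### 2.3 Notation

Unless stated otherwise, expectations are over a standard Gaussian vector. Norms are Euclidean for vectors, spectral for matrices, and Gaussian $L^2$ for functions. The $h_\alpha$ are the orthonormal Hermite polynomials.

For a subspace $V$, let $x_V$ be the projection of $x$ onto $V$, and let $F_V=\mathbb E[F\mid x_V]$. Fix $r,q\ge1$. Let $\mathcal P_j$ be the set of polynomials of degree at most $q$ and rank at most $j$. We write $\widehat{\mathbb E}$ for the average over the sample.

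The algorithm uses the following constants:
$$k=2r,\qquad \beta=\frac{9^{-q}}4,\qquad \theta=\frac{\sqrt\beta}{72\sqrt q},\qquad \rho=3\sqrt k+3\sqrt q,$$
$$L=2\sqrt q\,(2+4k+36q^2\rho^2)^{q/2},\qquad \kappa=\frac{\theta}{40L\sqrt k},$$
$$\lambda=\frac\theta5\Big(\frac\kappa3\Big)^{4k}e^{-18q^2\rho^2},\qquad \xi=\lambda^6 .$$
All of them, and their inverses, are at most $(2r)^{O(q^3r)}$.

The *score* $\omega(F)$ of a polynomial $F$ is the least $s\ge0$ such that $|y_i-F(x_i)|\le s$ for all but at most $\beta N$ indices $i$.

## 3 Algorithms and Results

**Algorithm 1 (Refine).** *Input:* samples $(x_i,y_i)_{i\le N}$ and an accuracy $\varepsilon$.

1. Set $P_0=0$ and $J=\lceil\log_2(4/(\varepsilon\sqrt\beta))\rceil$.
2. For $t=0,\dots,J-1$:
   - Set $\Delta_t=4\omega(P_t)$. If $\Delta_t=0$, return $P_t$.
   - Let $Q_t$ be the output of Coarse on the labels $(y_i-P_t(x_i))/\Delta_t$.
   - Set $P_{t+1}=\mathrm{Trunc}(P_t+\Delta_tQ_t)$.
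3. Return the iterate among $P_0,\dots,P_J$ with the least score.

### 3.1 Overview of Subroutines

$\mathrm{Trunc}(F)$ returns $F_S$, where $S$ is spanned by the top $r$ eigenvectors of $\Gamma_F$.

Coarse grows a subspace $V$ with an orthonormal basis. Let $\Pi$ be the projector onto $V^\perp$. A *filter* for $V$ is a function
$$T(x,y)=\mathbf 1\{x_V\in Z\}\cdot\min\{1,(\sigma y-\tau)_+\},$$
where

- $Z$ is a cube of the grid of side $\kappa$ in $V$ that meets $[-\rho,\rho]^{\dim V}$;
- $\sigma\in\{\pm1\}$;
- $\tau$ is a multiple of $\theta/5$ with $|\tau|\le L+1$.

When $V=\{0\}$ the indicator equals one.

**Algorithm 2 (Coarse).** *Input:* samples $(x_i,y_i)_{i\le N}$.

1. Set $V=\{0\}$.
2. For every filter $T$ for $V$, let
$$\widehat M_T=\Pi\,\widehat{\mathbb E}\big[T(x,y)(xx^T-I)\big]\,\Pi .$$
Use the power method to find a unit vector $g_T$ with $\|\widehat M_Tg_T\|\ge\|\widehat M_T\|/2$.
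3. If $\dim V<3k$ and some filter has $\|\widehat M_Tg_T\|\ge\lambda/4$, add the one vector $\widehat M_Tg_T/\|\widehat M_Tg_T\|$ to the basis of $V$ and return to step 2.
4. Output
$$Q=\sum_{|\alpha|\le q}\widehat{\mathbb E}\big[\mathrm{clip}(y)\,\mathrm{clip}(h_\alpha(x_V))\big]\,h_\alpha(x_V),$$
where $\mathrm{clip}$ truncates to $[-\lambda^{-2},\lambda^{-2}]$.

### 3.2 Statement of the main theorems

**Theorem 1.** *There is $K=(2r)^{O(q^3r)}$ with the following property. Let $x_1,\dots,x_N$ be independent $N(0,I_d)$ vectors, with $N\ge K(d+\log(1/\delta))$. With probability at least $1-\delta$ over these vectors, the following holds for all labels $y\in\mathbb R^N$ and all $\varepsilon\in(0,1)$.*

*With probability at least $1-\delta$ over its own randomness, Refine returns $\widehat P\in\mathcal P_r$ such that*
$$\|\widehat P-P\|\le\varepsilon\|P\|+K\nu$$
*for every $P\in\mathcal P_r$ and $\nu\ge 0$ satisfying $|y_i-P(x_i)|\le\nu$ for all but at most $N/K$ indices.*

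**Remark 1 (Agnostic learning).** Let $(x,y)$ have a Gaussian marginal and $\mathbb Ey^2<\infty$. Let $P$ attain $\mathrm{opt}=\min_{F\in\mathcal P_r}\mathbb E(y-F(x))^2$. By Markov's inequality and a Chernoff bound, $\nu=\sqrt{2K\,\mathrm{opt}}$ is admissible except with probability $e^{-N/(6K)}$. Since $\mathcal P_r$ is closed under scaling, $\|P\|^2\le\mathbb Ey^2$. Hence
$$\mathbb E(y-\widehat P(x))^2\le9K^3\,\mathrm{opt}+3\varepsilon^2\,\mathbb Ey^2 .$$

**Remark 2 (Recovering the subspace).** Let $S$ be the subspace on which $\widehat P$ depends, and let $u$ be a unit eigenvector of $\Gamma_P$ with eigenvalue $\gamma$. By Fact A(ii) in the appendix,
$$\gamma\,\|u_{S^\perp}\|^2\le\mathbb E\|(\nabla P)_{S^\perp}\|^2\le q\|P-\widehat P\|^2 .$$
For centered $\alpha$-non-degenerate $P$ and exact labels, this gives $\|u_{S^\perp}\|\le\varepsilon\sqrt{qr/\alpha}$. So the condition number costs $O(\log(1/\alpha))$ extra rounds and no extra samples.

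For the lower bound, fix a polynomial $p$ on $\mathbb R^r$ and consider two distributions of $N$ samples.

- Under $\mathbb P$, draw a uniformly random $d\times r$ matrix $U$ with orthonormal columns. Then draw $x_i\sim N(0,I_d)$ and set $y_i=p(U^Tx_i)$.
- Under $\mathbb Q$, inputs and labels have the same marginals but are independent.

A *degree-$D$ test* is a function $F\in L^2(\mathbb Q)$ that, for each value of the labels, is a polynomial of total degree at most $D$ in the inputs. Its dependence on the labels is arbitrary.

**Theorem 2.** *For every integer $\ell\ge1$ there is $c>0$ such that, for all large $r$, some polynomial $p$ on $\mathbb R^r$ of degree at most $6\ell+4$, mean zero and variance one has the following property. If $2r^4D\le d$ and*
$$a:=N\Big(\frac{2^{-r^c}}{d}+\frac{4r^{4\ell+4}D^\ell}{d^{\ell+1}}\Big)\le\frac12,$$
*then every degree-$D$ test satisfies*
$$(\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F)^2\le8a\operatorname{Var}_{\mathbb Q}F .$$

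**Remark 3 (Scope).** A learner with error $1/2$ distinguishes $\mathbb P$ from $\mathbb Q$ by validation on fresh samples. Theorem 2 is thus the usual low-degree evidence that learning is hard. It is not a lower bound against all efficient algorithms. We do not determine the right power of $r$ in the exponent, which lies between $c$ and $1$.

### 3.3 Running Time

We count arithmetic operations, and treat an eigendecomposition in dimension $O(r)$ as costing $\mathrm{poly}(r)$. A polynomial is stored as an orthonormal basis and a list of Hermite coefficients. Every stored polynomial has rank at most $7r$.

A call to Coarse examines $(2r)^{O(q^3r)}$ filters. A product with $\widehat M_T$ costs $O(Nd)$ operations, without forming the matrix. The power method needs $O(\log(d/\delta'))$ products for failure probability $\delta'$. After a union bound over all calls, the total time is
$$O\big(K\cdot Nd\cdot J\log(dJ/\delta)\big),\qquad J=O(q+\log(1/\varepsilon)).$$

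## 4 Proof of Theorem 1

Call a set *simple* if it is an intersection of at most $8k$ sets of the form $\{F>0\}$ or $\{F\ge0\}$, where each $F$ is a polynomial of degree at most $2q$ and rank at most $4k$. Call the sample *regular* if

- **(R1)** the empirical and Gaussian measures of every simple set differ by at most $\xi$;
- **(R2)** $\|\widehat{\mathbb E}[xx^T]-I\|\le\xi$.

By Fact B, the sample in Theorem 1 is regular with probability $1-\delta$. In Sections 4 and 5 we assume that it is regular and that every call to the power method succeeds. The rest of the argument is deterministic.

The two main lemmas describe the two subroutines.

**Lemma 3.** *Let $R\in\mathcal P_k$ with $\|R\|\le1$. Suppose $|y_i-R(x_i)|\le\xi$ for all but at most $\xi N$ indices. Then Coarse returns $Q$ with $\|Q-R\|\le2\theta$.*

**Lemma 4.** *If $P\in\mathcal P_r$ and $F$ has degree at most $q$, then*
$$\|\mathrm{Trunc}(F)-P\|\le(1+\sqrt q)\|F-P\| .$$

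They are proved in Sections 5 and 6.

### 4.1 Putting it together

Take $K\ge4+4/(\xi\sqrt\beta)$, and let $P,\nu$ be as in the theorem. We first show that the score measures the error. For every $F\in\mathcal P_r$,
$$\tfrac12\|P-F\|-\nu\ \le\ \omega(F)\ \le\ \nu+\tfrac{2}{\sqrt\beta}\|P-F\|. \tag{1}$$

By Fact A(iii) and (R1), at least a fraction $2\beta-\xi>\beta+\xi$ of the indices have $|P(x_i)-F(x_i)|\ge\|P-F\|/2$. One of them also has $|y_i-F(x_i)|\le\omega(F)$ and $|y_i-P(x_i)|\le\nu$. This gives the left inequality.

By Chebyshev's inequality and (R1), at most a fraction $\beta/4+\xi$ have $|P(x_i)-F(x_i)|>2\|P-F\|/\sqrt\beta$. Since $\beta/4+2\xi\le\beta$, the right inequality follows.

If the algorithm stops with $\Delta_t=0$, then (1) gives error at most $2\nu$, and we are done. Otherwise let $E_t=\|P-P_t\|$, and suppose that $E_t>\nu/\xi$. By (1),
$$E_t\le\Delta_t\le9E_t/\sqrt\beta .$$
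The polynomial $R=(P-P_t)/\Delta_t$ lies in $\mathcal P_k$ and has norm at most one. The rescaled labels are within $\nu/\Delta_t\le\xi$ of $R(x_i)$, apart from at most $\xi N$ indices. Lemmas 3 and 4 give
$$E_{t+1}\le(1+\sqrt q)\cdot2\theta\Delta_t\le\frac{36\sqrt q\,\theta}{\sqrt\beta}E_t=\frac{E_t}2 .$$

Hence some $t\le J$ has $E_t\le\max\{2^{-J}\|P\|,\nu/\xi\}$. The output has score at most $\omega(P_t)$. Applying (1) twice,
$$\|\widehat P-P\|\le4\nu+4E_t/\sqrt\beta\le\varepsilon\|P\|+K\nu .\qquad\blacksquare$$

## 5 Proof of Lemma 3

Let $R$ depend on the subspace $U$, with $\dim U\le k$. For a subspace $V$ of dimension at most $3k$ and a filter $T$ for $V$, define
$$M_T=\Pi\,\mathbb E\big[T(x,R(x))(xx^T-I)\big]\,\Pi .$$
We show that $\widehat M_T$ is close to $M_T$, that some $M_T$ is large until $V$ captures $R$, and that the loop ends after few steps.

**Lemma 5.** *For all such $V$ and $T$, we have $\|\widehat M_T-M_T\|\le9\sqrt\xi\le\lambda^2/(16\sqrt q)$.*

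*Proof.* Fix a unit vector $u\perp V$. Put $a(x)=\langle u,x\rangle^2$ and $B=\xi^{-1/2}$, and split
$$a-1=(\min\{a,B\}-1)+(a-B)_+ .$$

For the first part, use the representations
$$T(x,R(x))=\int_0^1\mathbf 1\{x_V\in Z,\ \sigma R(x)-\tau>t\}\,dt,\qquad \min\{a,B\}=\int_0^B\mathbf 1\{a>t\}\,dt .$$
All the sets involved, and their intersections, are simple. By (R1), the empirical and true means of $T(x,R(x))(\min\{a,B\}-1)$ differ by at most $(B+1)\xi\le2\sqrt\xi$.

The filter takes values in $[0,1]$ and is $1$-Lipschitz in $y$. Replacing $R(x_i)$ by $y_i$ therefore changes this empirical mean by at most $2B\xi=2\sqrt\xi$.

For the second part, $\mathbb E(a-B)_+\le\mathbb Ea^2/B=3\sqrt\xi$. By (R1) and (R2),
$$\widehat{\mathbb E}(a-B)_+=\widehat{\mathbb E}a-\widehat{\mathbb E}\min\{a,B\}\le\mathbb E(a-B)_++(B+1)\xi\le5\sqrt\xi .$$
The empirical and true contributions of this part both lie in $[0,5\sqrt\xi]$.

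Altogether $|u^T(\widehat M_T-M_T)u|\le9\sqrt\xi=9\lambda^3$. Finally, $\lambda\le1/(144\sqrt q)$. ∎

The next lemma takes the place of non-degeneracy.

**Lemma 6.** *If $\|R-R_V\|\ge\theta$, then some filter for $V$ has $\|M_T\|\ge\lambda$.*

*Proof.* Let $W=\Pi U$. Then $R$ is a function of $(v,w)\in V\oplus W$, and $1\le\dim W\le k$. By Fact A(i) and (ii), both $|R|$ and $\|\nabla R\|$ are at most $L$ on the ball of radius $6q\rho$ in $V\oplus W$. All points used below lie in this ball.

Let $F(v,w)=R(v,w)-R(v,0)$. Since $R_V$ is the best approximation of $R$ by a function of $v$, we have $\|F\|\ge\theta$. By Fact A(iii), $|F|\ge\theta/2$ with probability at least $2\beta$. By Gaussian concentration, $\|(v,w)\|>\rho$ has probability at most $e^{-9q/2}<2\beta$. So there is $v_0$ with $\|v_0\|\le\rho$ and
$$b:=\max_{\|w\|\le\rho}|F(v_0,w)|\ge\theta/2 .$$

Let $w'$ attain this maximum. The polynomial $\pi(t)=F(v_0,4qtw')$ has degree at most $q$, vanishes at $0$, and satisfies $|\pi(1/(4q))|=b$. Bernstein's inequality gives $|\pi'|\le2q\max_{[-1,1]}|\pi|$ on $[0,1/4]$. Hence $\max_{[-1,1]}|\pi|\ge2b$.

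It follows that there are a sign $\sigma$ and a point $w_1$ with $\|w_1\|\le4q\rho$ such that
$$\sigma R(v_0,w_1)\ge m_0+\theta/2,\qquad\text{where } m_0=\max_{\|w\|\le\rho}\sigma R(v_0,w).$$

Let $Z$ be the grid cube containing $v_0$, and let $\tau$ be a multiple of $\theta/5$ in $[m_0+\theta/20,\ m_0+\theta/4]$. Since $|m_0|\le L$, these choices define a filter $T$. Let $Z'\subset W$ be a cube of side $\kappa$ containing $w_1$. The diameter of $Z\times Z'$ is at most $2\sqrt k\,\kappa=\theta/(20L)$. The gradient bound now has two consequences.

- If $\|w\|\le\rho$, then $T=0$. Indeed, for $v\in Z$ we have $\sigma R(v,w)\le m_0+\theta/20\le\tau$.
- On $Z\times Z'$ we have $T\ge\theta/2-\theta/20-\theta/4=\theta/5$.

The Gaussian measure of $Z\times Z'$ is at least $(\kappa/3)^{4k}e^{-18q^2\rho^2}$, so $\mathbb ET\ge\lambda$. The trace of $M_T$ on $W$ is
$$\mathbb E\big[T\cdot(\|w\|^2-\dim W)\big]\ge(\rho^2-k)\,\mathbb ET\ge k\lambda .$$
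Since $\dim W\le k$, we conclude that $\|M_T\|\ge\lambda$. ∎

The added vectors do not lie exactly in $U+V$, so counting dimensions does not bound the number of steps. We use a determinant instead.

**Lemma 7.** *Coarse adds fewer than $3k$ vectors.*

*Proof.* Put $\Lambda=4\sqrt q/\lambda\ge4$. Consider a step that adds $z=\widehat M_Tg/\|\widehat M_Tg\|$.

For $a\perp V$, the function $T(x,R(x))$ is locally Lipschitz along $a$, with $|\partial_aT|\le|\partial_aR|$. Gaussian integration by parts gives
$$|a^TM_Tg|=\big|\mathbb E[\partial_aT\cdot\langle\Pi g,x\rangle]\big|\le\|\partial_aR\|\le\sqrt q\,\|a_U\| .$$
So the functional $a\mapsto a^TM_Tg$ on $V^\perp$ factors through $a_U$, with norm at most $\sqrt q$. That is, $M_Tg=\Pi u$ for some $u\in U$ with $\|u\|\le\sqrt q$. By Lemma 5 and $\|\widehat M_Tg\|\ge\lambda/4$,
$$z=\Pi u'+e,\qquad u'\in U,\quad\|u'\|\le\Lambda,\quad\|e\|\le1/\Lambda. \tag{2}$$

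Identify $U$ with a matrix whose columns are an orthonormal basis of it. Let $A=\Lambda^2\Pi U$ and $\Phi=\det(I+A^TA)$. Adding $z$ to $V$ replaces $A^TA$ by $A^TA-A^Tzz^TA$. This multiplies $\Phi$ by
$$1-z^TA(I+A^TA)^{-1}A^Tz=\min_b\big(\|z-Ab\|^2+\|b\|^2\big)\le2/\Lambda^2,$$
where we took $b=U^Tu'/\Lambda^2$ and used (2).

Initially $\Phi\le(1+\Lambda^4)^k$, and $\Phi\ge1$ always. After $3k$ steps we would have $\Phi\le(8(1+\Lambda^4)/\Lambda^6)^k<1$, a contradiction. ∎

We can now finish the proof of Lemma 3. By Lemma 7, the loop ends because no filter passes the threshold. Then $\|\widehat M_T\|<\lambda/2$ for all $T$, so $\|M_T\|<\lambda$ by Lemma 5. Lemma 6 gives $\|R-R_V\|<\theta$.

It remains to compare $Q$ with $R_V$, whose Hermite coefficients are $\mathbb E[R\,h_\alpha(x_V)]$. Let $B=\lambda^{-2}$. Each estimated coefficient has three sources of error.

- Replacing $y_i$ by $R(x_i)$ costs at most $3B^2\xi$.
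- Replacing $\widehat{\mathbb E}$ by $\mathbb E$ costs at most $4B^2\xi$. This follows from (R1) and the identity $\mathrm{clip}(a)=\int_0^B(\mathbf 1\{a>t\}-\mathbf 1\{a<-t\})\,dt$.
- Removing the clipping costs at most $2\cdot3^q/B$. Indeed $|F-\mathrm{clip}(F)|\le F^2/B$, and $\|F^2\|\le3^q\|F\|^2$ by Fact A(iii).

There are at most $(3k+1)^q$ coefficients, so
$$\|Q-R_V\|\le(3k+1)^{q/2}(7+2\cdot3^q)\lambda^2\le L\lambda^2\le\theta .$$
This proves Lemma 3. ∎

## 6 Proof of Lemma 4

Let $P$ depend on the subspace $U$, with $\dim U\le r$, and let $S$ be spanned by the top $r$ eigenvectors of $\Gamma_F$. Then
$$\|F-F_S\|^2\le\mathbb E\|(\nabla F)_{S^\perp}\|^2\le\mathbb E\|(\nabla F)_{U^\perp}\|^2=\mathbb E\|(\nabla(F-P))_{U^\perp}\|^2\le q\|F-P\|^2 .$$
The first and last steps are Fact A(ii). The second holds because $S$ maximizes the trace of $\Gamma_F$ over subspaces of dimension at most $r$. The triangle inequality completes the proof. ∎

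## 7 Proof of Theorem 2

In this section $\ell$ is fixed and $q=6\ell+4$. The constants $C,c>0$ depend only on $\ell$ and may change from line to line. The constants of Section 2.3 are not used.

### 7.1 Matching many moments at bounded degree

**Lemma 8.** *For every $n\ge2$ there is a non-constant polynomial $p_0$ of degree at most $q$ in at most $n^C$ variables, even in each variable, such that*
$$\mathbb E[g\,p_0^{\,j}]=0$$
*for all $0\le j<n$ and all mean-zero polynomials $g$ of degree at most $2\ell+1$.*

*Proof.* **The form of $p_0$.** Take variables $x_{a,i}$ with $a\le n$ and $i\le m$, where $m>\ell$ is chosen later. Define
$$A_{a,j}=m^{-1/2}\sum_ih_{2j}(x_{a,i})\quad(1\le j\le\ell),\qquad G_a=m^{-1/2}\sum_ih_{2\ell+2}(x_{a,i}).$$
The vector $Z=(G,A)$ has mean zero and identity covariance. Write $\mathbb E_m$ for its true law, and $\mathbb E_\infty$ for the law under which it is standard Gaussian.

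Let $\gamma$ range over the nonzero multi-indices with $\sum_{a,j}j\gamma_{a,j}\le\ell$. There are at most $n^C$ of them. Put $H_\gamma=h_\gamma(A)$ and $\mu_\gamma=\mathbb E_mH_\gamma$. Let $t_1,\dots,t_n$ be the zeros of the $n$-th Chebyshev polynomial. We look for
$$p_0=f+w,\qquad f=\tfrac12\sum_at_aG_a^2,\qquad w=\sum_{\gamma,a}c_{\gamma,a}H_\gamma G_a^2 .$$

This has degree at most $2\ell+2(2\ell+2)=q$ in $x$. It is non-constant in $Z$, because $\mathbb E_\infty[p_0\mid G]=f$. It is then non-constant in $x$ as well, because the first $\ell+1$ power sums of $m>\ell$ variables are algebraically independent.

The polynomial $p_0$ is invariant under sign changes and under permutations within each block $(x_{a,i})_i$. We may therefore average $g$ over this group. The average is a polynomial of degree at most $\ell$ in the squares $x_{a,i}^2$, symmetric in each block. Writing it in power sums shows that it lies in the span of $1$ and the $H_\gamma$. So it suffices to arrange that
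$$\mathbb E_m\big[(H_\gamma-\mu_\gamma)e^{sp_0}\big]=0\quad\text{for all }\gamma, \tag{3}$$
as formal power series in the algebra $\mathcal A=\mathbb R[s]/(s^n)$.

**A norm on $\mathcal A$.** Let $e_a=(1-t_as)^{-1}$. View $u=\sum u_js^j\in\mathcal A$ as the functional $\pi\mapsto\sum u_j\pi_j$ on polynomials $\pi(t)=\sum_{j<n}\pi_jt^j$. Then $e_a$ is evaluation at $t_a$. So the $e_a$ form a basis, and the $a$-th coordinate of $u$ is its value on the $a$-th Lagrange polynomial.

In terms of the Chebyshev polynomials $T_j$, that Lagrange polynomial is $\frac1n\big(1+2\sum_{j=1}^{n-1}T_j(t_a)T_j(t)\big)$. It is therefore bounded by $2$ on $[-1,1]$.

The elements $1$ and $s$ act as $\pi(0)$ and $\pi'(0)$. The product $e_ae_b$ acts as the divided difference of $t\pi(t)$ at $t_a,t_b$, which is a derivative if $a=b$. By Markov's inequality for polynomials, the coordinates of each of these elements have $\ell_1$ norm at most $B:=2n^3$.

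Let $\|u\|_{\mathcal A}$ be $B$ times the $\ell_1$ norm of the coordinates of $u$. This norm is submultiplicative, and
$$\|e_a\|_{\mathcal A}=B,\qquad\|1\|_{\mathcal A}\le B^2,\qquad\|s\|_{\mathcal A}\le B^2 .$$

For a polynomial $F(Z)$, define
$$\langle F\rangle=\mathbb E_\infty[Fe^{sf}]\big/\mathbb E_\infty[e^{sf}]\in\mathcal A .$$
Under this tilt the coordinates remain independent centered Gaussians. The variance of $G_a$ becomes $e_a$, and $A$ is unchanged. So a monomial of degree $j$ satisfies $\|\langle Z^\alpha\rangle\|_{\mathcal A}\le B^2(jB)^{j/2}$.

Put $D_0=(\ell+2)n$ and $Y=2D_0B$. For $F=\sum F_\alpha Z^\alpha$, let $[F]=\sum|F_\alpha|Y^{|\alpha|}$. This norm is also submultiplicative, and
$$\|\langle F\rangle\|_{\mathcal A}\le B^2[F]\qquad\text{whenever }\deg F\le2D_0. \tag{4}$$

**Comparison with the Gaussian law.** Let
$$\Psi=\sum_{|\alpha|\le D_0}(\mathbb E_mh_\alpha(Z))\,h_\alpha(Z).$$
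Then $\mathbb E_mF=\mathbb E_\infty[\Psi F]$ whenever $\deg F\le D_0$.

Expand $e^{-\|u\|^2/2}\,\mathbb E_me^{u\cdot Z}$ formally in cumulants. This shows that $\sqrt{\alpha!}\,\mathbb E_mh_\alpha(Z)$ is a sum over the partitions of the $|\alpha|$ factors of $Z^\alpha$ into parts of size at least three. Each partition contributes the product of the joint cumulants of its parts.

By the moment–cumulant formula, Hölder's inequality and Fact A(iii), a joint cumulant of order $b\ge3$ is at most
$$m^{1-b/2}\,b^{(\ell+3)b}\le(b^{\ell+3}m^{-1/6})^b$$
in absolute value. There are at most $|\alpha|^{|\alpha|}$ partitions. So $\mathbb E_mh_\alpha(Z)$ vanishes for $|\alpha|\in\{1,2\}$, and
$$|\mathbb E_mh_\alpha(Z)|\le(D_0^{\ell+4}m^{-1/6})^{|\alpha|}\qquad\text{for }3\le|\alpha|\le D_0 .$$

Also $[h_\alpha]\le(2Y)^{|\alpha|}$, and at most $(n(\ell+1))^j$ multi-indices have degree $j$. Summing a geometric series, for $m\ge n^C$ we get $[\Psi-1]\le n^Cm^{-1/2}$ and $|\mu_\gamma|\le n^Cm^{-1/2}$. Hence
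$$X_\gamma:=\Psi\cdot(H_\gamma-\mu_\gamma)-H_\gamma\quad\text{satisfies}\quad[X_\gamma]\le n^Cm^{-1/2}. \tag{5}$$

**The fixed point.** Each polynomial $(H_\gamma-\mu_\gamma)p_0^{\,j}$ with $j<n$ has degree at most $D_0$ in $Z$. So the left side of (3), divided by $\mathbb E_\infty e^{sf}$, equals
$$\sum_{j<n}\frac{s^j}{j!}\langle(H_\gamma+X_\gamma)w^j\rangle .$$
Orthonormality gives $\langle H_\gamma\rangle=0$ and $\langle H_\gamma w\rangle=\sum_ac_{\gamma,a}e_a$. Thus (3) reads
$$s\sum_ac_{\gamma,a}e_a+R_\gamma=0, \tag{6}$$
where
$$R_\gamma=\langle X_\gamma\rangle+s\langle X_\gamma w\rangle+\sum_{2\le j<n}\frac{s^j}{j!}\langle(H_\gamma+X_\gamma)w^j\rangle .$$

If all $|c_{\gamma,a}|\le\eta$, then $[w]\le n^C\eta$. By (4) and (5), there is a constant $C_1$ such that
$$\|R_\gamma\|_{\mathcal A}\le n^{C_1}(m^{-1/2}+\eta^2)\qquad\text{whenever }\eta\le n^{-C_1}\text{ and }m\ge n^{C_1}.$$
Choose $\eta=n^{-C_1}/2$ and $m=\lceil\eta^{-4}\rceil$. Then $\|R_\gamma\|_{\mathcal A}\le\eta$.

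Write $R_\gamma=\sum_aR_{\gamma,a}e_a$. Its constant term is $\sum_aR_{\gamma,a}=\mathbb E_m[H_\gamma-\mu_\gamma]=0$. Since $e_a-1=st_ae_a$, we obtain
$$R_\gamma=s\sum_at_aR_{\gamma,a}e_a .$$
The map $(c_{\gamma,a})\mapsto(-t_aR_{\gamma,a})$ is continuous and sends the cube $\{|c_{\gamma,a}|\le\eta\}$ into itself. By Brouwer's theorem it has a fixed point, which solves (6). The number of variables is $nm\le n^C$. ∎

### 7.2 From moments to arbitrary functions of the label

**Lemma 9.** *For all large $r$ there is an even polynomial $p$ on $\mathbb R^r$ of degree at most $q$, mean zero and variance one, such that*
$$\sum_{1\le|\alpha|\le2\ell+1}\big\|\mathbb E[h_\alpha\mid p]\big\|^2\le\frac{2^{-r^c}}{2r^2}.$$

*Proof.* Take $p_0$ from Lemma 8 and normalize it to mean zero and variance one. This preserves the conclusion of that lemma. Let $S$ be the sum of $M$ copies of $p_0$ on disjoint sets of variables.

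Fix $\alpha$ with $1\le|\alpha|\le2\ell+1$. The expectation $\psi(u)=\mathbb E[h_\alpha e^{iuS}]$ is a product over the copies, and every factor has modulus at most one.

At least one factor involves a non-constant Hermite polynomial. By Lemma 8 its first $n$ Taylor coefficients vanish. By Cauchy–Schwarz and Fact A(iii), its modulus is at most $(|u|(2n)^{q/2})^n$.

At least $M-2\ell-1$ factors equal the characteristic function of $p_0$. By Fact C, each has modulus at most $(1+u^2)^{-c_q}$.

Let $b=2(2n)^{q/2}$, and choose $M\le n^C$ with $c_q(M-2\ell-1)\ge1+nb^2/2$. Since $(1+u^2)^{b^2}\ge b^2u^2$, we get
$$|\psi(u)|\le\frac{2^{-n}}{1+u^2}.$$
By Fourier inversion, the signed measure $\mathbb E[h_\alpha\mathbf 1\{S\in\cdot\}]$ has a density bounded by $2^{-n}$.

Let $\zeta=\mathbb E[h_\alpha\mid S]$. Use the density bound on $|S|\le2^{n/2}$, and the Cauchy–Schwarz and Chebyshev inequalities on the complement. This gives
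$$\mathbb E|\zeta|\le(2+\sqrt M)\,2^{-n/2}.$$
Since $\mathbb E\zeta^4\le\mathbb Eh_\alpha^4\le C$, Hölder's inequality gives
$$\mathbb E\zeta^2\le(\mathbb E|\zeta|)^{2/3}(\mathbb E\zeta^4)^{1/3}\le n^C2^{-n/3}.$$

The polynomial $p=S/\sqrt M$ has at most $n^C$ variables. Given $r$, take $n=\lfloor r^{1/C}\rfloor$ and add unused variables. Summing over the at most $r^{C}$ multi-indices proves the lemma for a small enough $c$. ∎

### 7.3 The low-degree bound

Let $p$ be as in Lemma 9, and put $W_j=\sum_{|\alpha|=j}\|\mathbb E[h_\alpha\mid p]\|^2$. Then $W_0=1$ and $W_j\le r^j$. Since $p$ is even, $W_j=0$ for odd $j$.

Let $\mathbf H_j$ be the order-$j$ Hermite tensor, normalized so that its squared Frobenius norm is $\sum_{|\alpha|=j}h_\alpha^2$. Let $\zeta_j(y)=\mathbb E[\mathbf H_j(z)\mid p(z)=y]$ for $z\sim N(0,I_r)$. Under $\mathbb P$ the labels are independent of $U$, and
$$\mathbb E[\mathbf H_j(x_i)\mid y_i,U]=U^{\otimes j}\zeta_j(y_i).$$

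Expand a test in Hermite polynomials of the inputs, with coefficients depending on the labels. The degree-zero term has the same mean under $\mathbb P$ and $\mathbb Q$. Let $U'$ be an independent copy of $U$. Cauchy–Schwarz gives $(\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F)^2\le\chi\operatorname{Var}_{\mathbb Q}F$, where
$$\chi=\mathbb E_{U,U'}\sum_{1\le j_1+\dots+j_N\le D}\ \prod_{i=1}^N\mathbb E_y\big\langle U^{\otimes j_i}\zeta_{j_i}(y),\,U'^{\otimes j_i}\zeta_{j_i}(y)\big\rangle .$$
The $i$-th factor has modulus at most $\|U^TU'\|^{j_i}W_{j_i}$. Hence
$$\chi\le\sum_{1\le b\le D/2}\mathbb E\|U^TU'\|^{2b}\cdot\Big(\text{coefficient of }t^b\text{ in }\big(1+\textstyle\sum_{j\ge1}W_{2j}t^j\big)^N\Big).$$

Each entry of $U^TU'$ is distributed as a coordinate of a random unit vector, so its $2b$-th moment is at most $(2b-1)!!/d^b\le(b/d)^b$. Bounding the spectral norm by the Frobenius norm gives $\mathbb E\|U^TU'\|^{2b}\le(r^2b/d)^b$.

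Take $t=2r^2b/d$, which is at most $1/(2r^2)$. By Lemma 9,
$$N\sum_{j\ge1}W_{2j}t^j\le N\Big(\frac{2^{-r^c}}{2r^2}\,t+2(r^2t)^{\ell+1}\Big)\le ab .$$
All coefficients are nonnegative, so the coefficient of $t^b$ is at most $t^{-b}(e^{ab}-1)$. For $a\le1/2$ we conclude that
$$\chi\le\sum_{b\ge1}2^{-b}(e^{ab}-1)=\frac{2(e^a-1)}{2-e^a}\le8a .\qquad\blacksquare$$

## Appendix: Useful statements

**Fact A (Gaussian polynomials).** *Let $F$ have degree at most $q$.*

*(i) If $F$ depends on a subspace $S$ of dimension $j$, then $|F(x)|\le2(2+j+\|x_S\|^2)^{q/2}\|F\|$.*

*(ii) $\mathbb E\|\nabla F\|^2\le q\|F\|^2$. For every subspace $V$, $\|F-F_V\|^2\le\mathbb E\|(\nabla F)_{V^\perp}\|^2$.*

*(iii) $(\mathbb E|F|^b)^{1/b}\le(b-1)^{q/2}\|F\|$ for $b\ge2$, and $\Pr[|F|\ge\|F\|/2]\ge9^{-q}/2$.*

*Proof.* For (i), let $t=1/(2+j+\|x_S\|^2)$. Mehler's formula gives
$$\sum_{|\alpha|\le q}h_\alpha(x_S)^2\le t^{-q}(1-t^2)^{-j/2}e^{t\|x_S\|^2/(1+t)}\le e\,t^{-q}.$$
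Now apply Cauchy–Schwarz. Part (ii) follows from the Hermite expansion. Part (iii) is Gaussian hypercontractivity, followed by the Paley–Zygmund inequality for $F^2$. ∎

**Fact B (Regular samples).** *If $N\ge(2r)^{Cq^3r}(d+\log(1/\delta))$ for a large absolute constant $C$, then the sample is regular with probability at least $1-\delta$.*

*Proof.* A polynomial of degree at most $2q$ and rank at most $4k$ has the form $p(Ax)$. For fixed $x$, this is a polynomial of degree at most $2q+1$ in $m\le4kd+(4k+1)^{2q}$ parameters. By Warren's bound, the sets $\{F>0\}$ have VC dimension $O(m\log(2q+1))$ [AB99, Chapter 8]. Allowing complements and intersections of $8k$ sets multiplies this by $O(k\log k)$.

A class of VC dimension $v$ has uniform deviation at most $\xi$, with probability $1-\delta/2$, after $O((v+\log(2/\delta))/\xi^2)$ samples [AB99, Chapter 4]. This gives (R1). Condition (R2) holds with the same probability after $O((d+\log(2/\delta))/\xi^2)$ samples [Ver18, Theorem 4.6.1]. ∎

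**Fact C (Characteristic functions).** *There is $c_q>0$ such that, in any dimension, the characteristic function $\varphi$ of a Gaussian polynomial $F$ of degree at most $q$ and variance one satisfies $|\varphi(u)|\le(1+u^2)^{-c_q}$.*

*Proof.* By [Kos18], the laws of $F$ and $F+t$ are within total variation distance $C_q|t|^{1/q}$, where $C_q$ depends only on $q$. Taking $t=\pi/u$ gives $|\varphi(u)|=O_q(|u|^{-1/q})$. This proves the claim, and also $|\varphi(u)|\le1/2$, for $|u|\ge u_0(q)$.

For smaller $u$, iterate the inequality $1-|\varphi(2u)|^2\le4(1-|\varphi(u)|^2)$, which holds for every characteristic function. It gives $|\varphi(u)|^2\le1-3u^2/(16u_0^2)$, and the claim follows. ∎
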